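# Optimal Methods for Positive Definite Symmetric Nonlinear Equations under Level-Set Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for symmetric nonlinear equations usually restrict the Jacobian only on a convex neighbourhood of the level set of the residual. We determine the dimension-free complexity under such hypotheses when the Jacobian is uniformly positive definite on that neighbourhood. If its condition number there is $\kappa$, a derivative-free method reduces the residual by a factor $\varepsilon$ in $O(\kappa^{2/3}+\sqrt\kappa\log(1/\varepsilon))$ line searches, each using $O(\log 2\kappa)$ evaluations. In high dimension this number of line searches is optimal among derivative-free methods. If the Jacobian is instead Lipschitz there, with Kantorovich number $\Lambda$, a regularized Newton method needs $O(\sqrt\Lambda+\log\log(4/\varepsilon))$ evaluations, and in high dimension every method needs order $\sqrt\Lambda$ evaluations to halve the residual. The exponents $2/3$ and $1/2$ replace the exponents $1/2$ and $2/7$ known under global hypotheses.

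## 1. Introduction

We study the system
$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $g$ is continuously differentiable and $\nabla g(x)$ is symmetric for every $x$. Thus $g=\nabla f$ for a potential $f$, which need not be available. Given $x_0$ with $R=\|g(x_0)\|>0$, we seek $x$ with $\|g(x)\|\le\varepsilon R$, where $0<\varepsilon\le1/2$. Methods for (1.1) measure progress by the residual, so their hypotheses are placed on an open convex set $\Omega_1$ containing
$$\Omega=\{x:\|g(x)\|\le R\}. \tag{1.2}$$

First, we recall derivative-free methods. Li and Fukushima [1] and Gu et al. [2] proved global and superlinear convergence of BFGS methods with line searches on the residual. Yuan, Meng and Wei [3] combined such a search with a trust region. They assume
$$mI\preceq\nabla g(x)\preceq MI,\qquad x\in\Omega_1, \tag{1.3}$$
and require, among other things, that the BFGS matrix approximate the Jacobian along every step. Evaluation bounds under other hypotheses appear in [4, 5].

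Put $\kappa=M/m$. If (1.3) holds on all of $\mathbb R^n$, Nesterov's method attains the optimal factor $\sqrt\kappa$ [6–8]. That method can leave $\Omega$, so its analysis does not apply under (1.3). Gradient steps stay in $\Omega$, but have the factor $\kappa$.

Second, we recall Newton and trust-region methods. Suppose that $\nabla g\succeq mI$ and that $\nabla g$ is $L$-Lipschitz, and put $\Lambda=LR/m^2$. Damped Newton steps stay in $\Omega$ and reach the region of quadratic convergence in $O(\Lambda)$ iterations [9]. Under global hypotheses, regularization [10, 11] lowers the exponent to $1/2$. Monteiro–Svaiter acceleration [12] lowers it to the optimal $2/7$ [13]. These faster methods may increase the residual.

The closest results concern generalized smoothness, $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ [14]. Tyurin [15] obtained an accelerated rate after an initial phase for general $\ell$. For affine $\ell$, Vankov et al. [16] obtained an initial term with exponent $2/3$, and nearly matching upper and lower bounds are given in [17]. The same exponent governs ball optimization oracles [18]. These works assume convexity on the whole domain, and their methods can exploit large gradients. Under (1.3), a point outside $\Omega$ may carry no usable information.

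We prove the following results. The algorithms use the constants in their hypotheses, and the lower bounds hold in sufficiently high dimension.

* **Bounded Jacobian.** Under (1.3), for large $\kappa$, the optimal number of line searches for a derivative-free method has order
$$\kappa^{2/3}+\sqrt\kappa\log(1/\varepsilon).$$
Our method uses $O(\kappa^{2/3}\log2\kappa+\sqrt\kappa\log(1/\varepsilon))$ evaluations of $g$.
* **Lipschitz Jacobian.** If $\nabla g\succeq mI$ and $\nabla g$ is $L$-Lipschitz on $\Omega_1$, with no prescribed $M$, then $O(\sqrt\Lambda+\log\log(4/\varepsilon))$ evaluations of $g$ and $\nabla g$ suffice. Order $\sqrt\Lambda$ evaluations are necessary to halve the residual.

The lower bounds $\kappa^{2/3}$ and $\sqrt\Lambda$ hold for randomized methods that receive all derivatives of $g$. They hold even when $g$ is $C^\infty$ and strongly monotone on $\mathbb R^n$. Hence no choice of quasi-Newton update, radius rule or line search recovers the classical accelerated complexities under level-set hypotheses.

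Section 2 states the algorithms. Sections 3 and 4 analyze them, and Section 5 proves the lower bounds. Norms are Euclidean, $g_k=g(x_k)$, and the constants in $O(\cdot)$ are absolute.

## 2. Algorithms

For the first algorithm, divide $g$ by $2M$. We may then assume $M=1/2$, and we put $\mu=m/2=1/(4\kappa)$.

**Algorithm 2.1** (derivative-free method).

*Initial:* Set $v_0=g_0$, $\pi_0=1$, $k=0$.

*Step 1:* Define
$$s_k=\max\Big\{1,\ \min\Big\{\Big(\frac{\pi_k-1}{8\mu}\Big)^{1/3},\ \frac1{\sqrt{2\mu}}\Big\}\Big\},\qquad x_k(t)=x_k-\frac{g_k-v_k}{1+\mu}-\frac{t\,v_k}{1+\mu t}. \tag{2.1}$$

*Step 2:* If $x_k(s_k)\in\Omega$, take $t_k=s_k$ (a *full step*). Otherwise find $t_k\in[1,s_k)$ (a *short step*) such that
$$\tfrac12(1+1/\pi_k)R^2\le\|g(x_k(t_k))\|^2\le R^2. \tag{2.2}$$
To do so, try $t=1$ and then bisect $[1,s_k]$. Keep a left endpoint whose residual is too small and a right endpoint outside $\Omega$.

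*Step 3:* Set $x_{k+1}=x_k(t_k)$, $\bar v_k=v_k/(1+\mu t_k)$ and $w_k=g_{k+1}-\bar v_k$. If the step is short and $w_k^T\bar v_k>0$, set $\tau_k=0$. Otherwise set $\tau_k=t_k/(2s_k^2)$.

*Step 4:* Set $v_{k+1}=\bar v_k+\tau_kw_k$ and $\pi_{k+1}=(1+\mu s_k)\pi_k$. Increase $k$ and go to Step 1.

**Algorithm 2.2** (regularized Newton method).

*Initial:* If $\Lambda\le1$, go to Step 3. Otherwise set $x_1=x_0-\Lambda^{-1}\nabla g(x_0)^{-1}g_0$, $\gamma_1=1-1/(2\Lambda)$ and $k=1$.

*Step 1:* Set $\lambda_k=2m\sqrt{\Lambda\gamma_k/(1-\gamma_k)}$. Starting from $x_k$, take three Newton steps for the equation
$$g(y)+\lambda_k(y-x_k)=0,$$
and call the result $x_{k+1}$.

*Step 2:* Set $\gamma_{k+1}=\gamma_k\big(1-m/(8\lambda_k)\big)$ and increase $k$. If $\gamma_k\ge1/(2\Lambda)$, go to Step 1.

*Step 3:* Apply Newton's method to (1.1) from the current point.

*Remark 2.3.* The points $x_k(t)$ lie on one line, and $x_k(1)=x_k-g_k/(1+\mu)$ is a gradient step. A line search on $f$ has been used in accelerated methods [16, 19]; Step 2 of Algorithm 2.1 tests only $\|g\|$. In Algorithm 2.2, the first of the three Newton steps solves the trust-region subproblem of [3] with the exact Jacobian and a suitable radius.

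## 3. The Global Convergence

**Assumption 1.** The set $\Omega$ lies in an open convex set $\Omega_1$ on which $\nabla g\succeq mI$, where $m>0$.

**Assumption 2.** $\|\nabla g\|\le M$ on $\Omega_1$.

Since $\Omega$ is closed and $\Omega_1$ is open, we have a *continuation principle*. If a continuous path starts in $\Omega$, and each initial piece that lies in $\Omega_1$ also lies in $\Omega$, then the whole path lies in $\Omega$. Write
$$D(x,y)=f(x)-f(y)-g(y)^T(x-y).$$

**Lemma 3.1.** *Under Assumption 1, $\Omega$ is compact and $D(x,y)\ge\frac m2\|x-y\|^2$ for $x,y\in\Omega$. If Assumption 2 also holds, then $D(x,y)\ge\|g(x)-g(y)\|^2/(2M)$ for $x,y\in\Omega$.*

*Proof.* Strong convexity on $\Omega_1$ gives the first statement and shows that $g$ is a diffeomorphism of $\Omega_1$ onto an open set. Let $\mathcal B$ be the closed ball of radius $R$ about $0$. The set $g(\Omega)=g(\Omega_1)\cap\mathcal B$ is nonempty, compact and relatively open in $\mathcal B$, so it equals $\mathcal B$.

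Put $p=g(y)-g(x)$, and define $y(s)\in\Omega$ by $g(y(s))=g(x)+sp$ for $0\le s\le1$. Then $p^Ty'(s)\ge\|p\|^2/M$. Hence
$$\frac d{ds}D(x,y(s))=p^T(y(s)-x)\ge s\|p\|^2/M,$$
and integration completes the proof. □

In the rest of this section, Assumptions 1 and 2 hold with $M=1/2$ and $m=2\mu$. As in [6, 20], we average the quadratics
$$q_y(x)=f(y)+g(y)^T(x-y)+\tfrac\mu2\|x-y\|^2 .$$

**Lemma 3.2.** *Let $Q$ be a convex combination of functions $q_z$ with $z\in\Omega$, and let $F=f-Q$. For $x,y\in\Omega$,*
$$F(x)\ge F(y)+\nabla F(y)^T(x-y)+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2, \tag{3.1}$$
$$F(x)\ge\tfrac12\|\nabla F(x)\|^2. \tag{3.2}$$

*Proof.* Averaging the two bounds of Lemma 3.1 gives
$$D(x,y)-\tfrac\mu2\|x-y\|^2\ge\tfrac12\|g(x)-g(y)\|^2\ge\tfrac12\|g(x)-g(y)-\mu(x-y)\|^2,$$
where the last step uses strong monotonicity. This is (3.1). For $Q=q_z$, taking $y=z$ gives (3.2). The general case follows from convexity of the squared norm. □

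For the analysis only, define $Q_0=q_{x_0}$ and
$$Q_{k+1}=(1-\theta_k)Q_k+\theta_kq_{x_{k+1}},\qquad\theta_k=\frac{\tau_k+\mu}{1+\mu}\in[\tau_k,1].$$
Put $F_k=f-Q_k$ and
$$\Gamma_k=F_k(x_k)-\tfrac12\|\nabla F_k(x_k)\|^2,\qquad E_k=\|v_k\|^2+\Gamma_k/s_k^2 .$$
As long as the iterates lie in $\Omega$, (3.2) gives $\Gamma_k\ge0$.

**Lemma 3.3.** *Suppose that $x_0,\dots,x_k\in\Omega$, that $1\le t\le s_k$, and that $x_k(t)\in\Omega$. Put $\bar v=v_k/(1+\mu t)$ and $w=g(x_k(t))-\bar v$. Then*
$$0\le F_k(x_k(t))\le\Gamma_k-t\,w^T\bar v-\tfrac12\|w\|^2, \tag{3.3}$$
$$\|g(x_k(t))\|^2\le12\kappa E_k. \tag{3.4}$$

*Proof.* Let $u_k=(g_k-v_k)/(1+\mu)$. We show by induction that $\nabla F_k(x_k)=u_k$. Both sides vanish for $k=0$.

If the identity holds at $k$, then $\nabla Q_k(x_k)=v_k+\mu u_k$. Since $x_k(t)-x_k=-u_k-t\bar v$ and $\nabla^2Q_k=\mu I$, we obtain $\nabla Q_k(x_k(t))=\bar v$. Thus $\nabla F_k(x_k(t))=w$. For $t=t_k$ this gives
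$$\nabla F_{k+1}(x_{k+1})=(1-\theta_k)w_k=\frac{(1-\tau_k)w_k}{1+\mu}=u_{k+1},$$
which completes the induction.

Now (3.1), with $x=x_k$ and $y=x_k(t)$, reads
$$F_k(x_k)\ge F_k(x_k(t))+w^T(u_k+t\bar v)+\tfrac12\|u_k-w\|^2.$$
Expanding and using (3.2) gives (3.3). It follows that
$$\|w+t\bar v\|^2\le2\Gamma_k+t^2\|\bar v\|^2\le2s_k^2E_k.$$
Since $g(x_k(t))=(w+t\bar v)-(t-1)\bar v$, its norm is at most $(1+\sqrt2)s_k\sqrt{E_k}$. As $s_k^2\le2\kappa$, we get (3.4). □

The next lemma is the main point. A full step makes progress by its length. A short step makes the same progress because it ends where $g$ differs substantially from $\bar v_k$.

**Lemma 3.4.** *Algorithm 2.1 is well defined, its iterates lie in $\Omega$, and $E_k\le R^2/\pi_k$. Each iteration uses $O(\log2\kappa)$ evaluations.*

*Proof.* We have $E_0=R^2$. Suppose the assertions hold up to $k$, and write $s=s_k$.

First consider the line search. Let $0\le\alpha\le1$. If the segment from $x_k$ to $x_k-\alpha g_k$ lies in $\Omega_1$, then $g(x_k-\alpha g_k)=(I-\alpha H)g_k$ with $0\preceq H\preceq I/2$. By continuation, $x_k(1)\in\Omega$. Hence a short step can occur only if $s>1$, and then
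$$8\mu s^3\le\pi_k-1. \tag{3.5}$$

While $x_k(t)\in\Omega$, the derivative of $\|g(x_k(t))\|^2$ is at most $2RM\|v_k\|\le R^2$. Between the endpoints of a bisection bracket, this function rises from below $\frac12(1+1/\pi_k)R^2$ to $R^2$ before the path first leaves $\Omega$. So every bracket has length at least $\frac12(1-1/\pi_k)$, which is at least $\mu$ by (3.5) and $\mu\le1/4$. Bisection therefore stops after $O(\log(s/\mu))=O(\log 2\kappa)$ evaluations.

Next put $a=F_k(x_{k+1})\ge0$. Since $s_{k+1}\ge s$ and $\Gamma_{k+1}\le(1-\theta_k)a$,
$$E_{k+1}\le\|v_{k+1}\|^2+(1-\theta_k)a/s^2. \tag{3.6}$$
If $\tau_k=t_k/(2s^2)$, expand $\|v_{k+1}\|^2$ and add (3.3) divided by $s^2$. The terms containing $w_k^T\bar v_k$ cancel, and $\tau_k^2\le1/(4s^2)$. Thus
$$\|v_{k+1}\|^2+\frac a{s^2}\le\|\bar v_k\|^2+\frac{\Gamma_k}{s^2}-\frac{\|w_k\|^2}{4s^2}. \tag{3.7}$$

*Case 1 (full step).* Here $\mu s\le\tau_k=1/(2s)\le1/2$, so $\theta_k\ge\mu s$. Moreover,
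$$\mu s\|v_{k+1}\|^2\le2\mu s\|\bar v_k\|^2+\|w_k\|^2/(4s^2).$$
By (3.6) and (3.7),
$$(1+\mu s)E_{k+1}\le(1+2\mu s)\|\bar v_k\|^2+\Gamma_k/s^2\le E_k.$$

*Case 2 (short step).* We claim that
$$E_{k+1}\le E_k-\frac{\|w_k\|^2+2w_k^T\bar v_k}{4s^2}=E_k-\frac{\|g_{k+1}\|^2-\|\bar v_k\|^2}{4s^2}.$$
If $w_k^T\bar v_k\le0$, this follows from (3.6) and (3.7). Otherwise $v_{k+1}=\bar v_k$, and it follows from (3.3), (3.6) and $t_k\ge1$.

Now $\|\bar v_k\|^2\le E_k\le R^2/\pi_k$. Using (2.2) and (3.5), we obtain
$$E_{k+1}\le\frac{R^2}{\pi_k}\Big(1-\frac{\pi_k-1}{8s^2}\Big)\le\frac{R^2}{\pi_k}(1-\mu s)\le\frac{R^2}{\pi_{k+1}}.\qquad\square$$

**Theorem 3.5.** *Under Assumptions 1 and 2 there is $k_0=O(\kappa^{2/3})$ such that, for $k\ge k_0$, iteration $k$ of Algorithm 2.1 uses one evaluation and*
$$\|g_{k+1}\|^2\le R^2\big(1+1/\sqrt{8\kappa}\big)^{-(k-k_0)}.$$
*Hence $\|g_k\|\le\varepsilon R$ after $O(\kappa^{2/3}+\sqrt\kappa\log(1/\varepsilon))$ iterations and $O(\kappa^{2/3}\log2\kappa+\sqrt\kappa\log(1/\varepsilon))$ evaluations.*

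*Proof.* Let $\sigma_k=(\pi_k-1)/(8\mu)$. Then
$$\sigma_{k+1}-\sigma_k=s_k(1/8+\mu\sigma_k),$$
so $\sigma_8\ge1$. As long as $1\le\sigma_k<(2\kappa)^{3/2}$, we have $s_k=\sigma_k^{1/3}$. The number of such indices with $2^i\le\sigma_k<2^{i+1}$ is at most
$$1+\min\{8\cdot2^{2i/3},\ 4\kappa\,2^{-i/3}\}.$$
Use the first bound when $2^i\le\kappa$ and the second otherwise. The sum over the $O(\log2\kappa)$ relevant values of $i$ is $O(\kappa^{2/3})$.

From then on, $s_k=\sqrt{2\kappa}$ and $\pi_{k+1}=(1+1/\sqrt{8\kappa})\pi_k$. After a further $O(\sqrt\kappa\log2\kappa)=O(\kappa^{2/3})$ iterations we reach an index $k_0$ with $\pi_{k_0}>12\kappa$.

For $k\ge k_0$, (3.4) and Lemma 3.4 show that every point $x_k(t)\in\Omega$ with $1\le t\le s_k$ has residual strictly below $R$. The path starting at $x_k(1)$ therefore cannot leave $\Omega$, and the step is full. The rate follows from (3.4). □

## 4. The Convergence Analysis of the Newton Method

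In this section Assumption 1 holds, and Assumption 2 is replaced by the following.

**Assumption 3.** $\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|$ for $x,y\in\Omega_1$.

**Lemma 4.1.** *Let $x\in\Omega$ and $h=L\|g(x)\|/m^2$. If $0\le\alpha\le1$ and $\alpha h\le1$, then $x^+=x-\alpha\nabla g(x)^{-1}g(x)$ lies in $\Omega$, and*
$$\|g(x^+)\|\le(1-\alpha+\alpha^2h/2)\|g(x)\|.$$

*Proof.* Taylor's formula gives the estimate while the segment lies in $\Omega_1$. The factor is at most $1$, so continuation applies. □

For $x\in\Omega$ and $\lambda>0$, define
$$\Psi(x,\lambda)=\min_{y\in\Omega}\big\{\|g(y)\|^2+2\lambda D(x,y)\big\}.$$
This function is nondecreasing in $\lambda$ and is at most $\|g(x)\|^2$.

**Lemma 4.2.** *Let $1/(2\Lambda)\le\gamma<1$ and $\lambda=2m\sqrt{\Lambda\gamma/(1-\gamma)}$. Let $x\in\Omega$ satisfy $\Psi(x,\lambda)\le\gamma^2R^2$. Then the Newton iterates $y_0=x,y_1,y_2,y_3$ for $G(y)=g(y)+\lambda(y-x)$ lie in $\Omega$, and*
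$$\|g(y_3)\|\le\tfrac{13}8\gamma R,\qquad\Psi(y_3,\lambda)\le\Big(1-\frac m{4\lambda}\Big)\Psi(x,\lambda).$$

*Proof.* Let $\hat y$ attain the minimum defining $\Psi(x,\lambda)$. Since $\|g(\hat y)\|\le\gamma R<R$, it is an interior point of $\Omega$. The gradient of the minimized function is $2\nabla g(y)G(y)$, so $G(\hat y)=0$.

Put $\delta_j=\|y_j-\hat y\|$ and $\omega=L\delta_0/\lambda$. Then
$$\lambda\delta_0=\|g(\hat y)\|\le\gamma R,\qquad\omega\le(1-\gamma)/4,\qquad\lambda\ge m.$$

*The iterates stay in $\Omega$.* If $y_j\in\Omega$ and $\delta_j\le\delta_0$, the usual Newton estimate gives
$$\delta_{j+1}\le L\delta_j^2/(2\lambda)\le\omega\delta_j/2. \tag{4.1}$$
Let $d=y_{j+1}-y_j$, so that $\|d\|\le2\delta_0$. While the segment lies in $\Omega_1$,
$$g(y_j+\alpha d)=(1-\alpha)g(y_j)-\alpha\lambda(y_{j+1}-x)+r,\qquad\|r\|\le2\alpha L\delta_0^2,$$
for $0\le\alpha\le1$. Hence
$$\|g(y_j+\alpha d)\|\le(1-\alpha)R+\alpha(1+5\omega/2)\gamma R\le R.$$
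Continuation gives $y_{j+1}\in\Omega$, and $\alpha=1$ gives the asserted residual bound.

*Three steps halve $D$.* We prove that
$$D(y_3,\hat y)\le\tfrac12D(x,\hat y). \tag{4.2}$$
We may assume $\delta_0>0$. Put $v=x-\hat y$ and $c=L\delta_0^3$. The function $b(s)=v^T\nabla g(\hat y+sv)v$ is positive and $c$-Lipschitz on $[0,1]$. Let $\xi=\min\{1,\max b/c\}$. Then $b\ge\xi c/2$ on a subinterval of length $\xi/2$, so
$$D(x,\hat y)=\int_0^1(1-s)b(s)\,ds\ge c\xi^3/16. \tag{4.3}$$

We claim that $\delta_1^2\le2\xi\omega\delta_0^2$. For $\xi=1$ this follows from (4.1). For $\xi<1$, put $H=\nabla g(x)$ and $\bar H=\int_0^1\nabla g(\hat y+sv)\,ds$. Then
$$y_1-\hat y=(H+\lambda I)^{-1}(H-\bar H)v,\qquad v^THv\le\xi c,\qquad v^T\bar Hv\le\xi c.$$
Every symmetric $A\succeq0$ satisfies $\|(A+\lambda I)^{-1}Av\|^2\le v^TAv/(4\lambda)$. Also $\|(H+\lambda I)^{-1}(\bar H+\lambda I)\|\le1+\omega/2$. Therefore $\delta_1\le(1+\omega/4)\sqrt{\xi c/\lambda}$. Since $c/\lambda=\omega\delta_0^2$, the claim follows.

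By the first inequality in (4.1), $\delta_2\le\xi\omega^2\delta_0$. Moreover, $\|G(y_3)\|\le\frac L2\|y_3-y_2\|^2\le2L\delta_2^2$. Thus
$$D(y_3,\hat y)\le\big(g(y_3)-g(\hat y)\big)^T(y_3-\hat y)\le G(y_3)^T(y_3-\hat y)\le2L\delta_2^3\le2c\xi^3\omega^6.$$
Together with (4.3) and $\omega\le1/4$, this proves (4.2).

*Decrease of $\Psi$.* By (4.2), $\Psi(y_3,\lambda)\le\Psi(x,\lambda)-\lambda D(x,\hat y)$. Lemma 3.1 and $\lambda\ge m$ give
$$\Psi(x,\lambda)=\lambda^2\delta_0^2+2\lambda D(x,\hat y)\le4\lambda^2D(x,\hat y)/m.$$
The last assertion follows. □

**Theorem 4.3.** *Under Assumptions 1 and 3, Algorithm 2.2 evaluates $g$ and $\nabla g$ only in $\Omega$. It finds a point with $\|g(x)\|\le\varepsilon R$ in $O(\sqrt\Lambda+\log\log(4/\varepsilon))$ evaluations.*

*Proof.* Suppose first that $\Lambda>1$. Lemma 4.1 gives $\|g_1\|\le\gamma_1R$. The numbers $\lambda_k$ decrease, and $1-m/(4\lambda)\le(1-m/(8\lambda))^2$. By Lemma 4.2 and induction, $\Psi(x_k,\lambda_k)\le\gamma_k^2R^2$ whenever Step 1 is executed. At those iterations,
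$$\frac1{2\Lambda}\le\gamma_k\le1-\frac1{2\Lambda},\qquad\gamma_k-\gamma_{k+1}=\frac{\sqrt{\gamma_k(1-\gamma_k)}}{16\sqrt\Lambda}.$$
For $i\ge1$, at most $2+32\cdot2^{-i/2}\sqrt\Lambda$ of them satisfy $2^{-i-1}\le\min\{\gamma_k,1-\gamma_k\}\le2^{-i}$. Summing over $O(\log2\Lambda)$ values of $i$ gives $O(\sqrt\Lambda)$ iterations.

At the last of these iterations, $\frac78\gamma_k\le\gamma_{k+1}<1/(2\Lambda)$. Hence $\|g_{k+1}\|\le\frac{13}8\gamma_kR<m^2/L$. So Step 3 starts with $h\le1$ in the notation of Lemma 4.1, as it also does when $\Lambda\le1$. Each Newton step then replaces $h/2$ by at most $(h/2)^2$. After $j$ steps the residual is at most $2^{1-2^j}R$. □

## 5. Lower Bounds

A *method* may be randomized, and is subject only to the usual measurability conditions. It starts at $x_0=0$ and knows $f$ near that point. In each iteration it chooses a line, using earlier answers, and learns $f$ in an arbitrarily small neighbourhood of every point on the line. One iteration thus includes any line search and any evaluation of derivatives along the line. We require the output to lie on a chosen line, which costs at most one more iteration.

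We use a chain of hidden directions and a random rotation, as in [7, 18, 21]. The additional task is to modify the function outside $\Omega$ so that large residuals reveal no more than small ones.

Write $x=(t,z)\in\mathbb R\times\mathbb R^d$. Let $e_1,\dots,e_N\in\mathbb R^d$ be orthonormal, and put $z_j=e_j^Tz$. For positive constants $\alpha,\beta,c_1,\dots,c_4$, define
$$\ell_0=c_1t^2+c_2\|z\|^2,\qquad\ell_j=\alpha t-\beta z_j-20j\quad(1\le j\le N),$$
$$P_r=\{x:\ell_j(x)<r\text{ for }0\le j\le N\},$$
$$f_0(x)=-t+c_3t^2+c_4\|z\|^2+\sum_{j=1}^N\varphi(\alpha t-20j,\ \beta z_j). \tag{5.1}$$
Here $\varphi$ is $C^\infty$, grows at most quadratically, and satisfies $\varphi(a,b)=0$ whenever $a\le-2$ and $|b|\le2$. The constants and $\varphi$ do not depend on $d$ or on the $e_j$. The sets $P_r$ are bounded, open and convex, and $\|\nabla f_0(0)\|=1$.

**Lemma 5.1.** *Suppose that, for every choice of the $e_j$:*

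*(a) $\nabla^2f_0\succeq mI$ on $P_{10}$;*

*(b) if $x\in P_{10}$ and $\|\nabla f_0(x)\|\le1$, then $x\in P_5$;*

*(c) if $x\in P_5$ and $|\beta z_N|\le1$, then $\|\nabla f_0(x)\|>1/2$.*

*Let $d$ be sufficiently large. For every method there are $e_1,\dots,e_N$ and a $C^\infty$ function $f$ such that*
$$\nabla^2f\succeq mI\ \text{ on }\mathbb R^{d+1},\qquad f=f_0\ \text{ on }P_6,\qquad\Omega\subset P_5,$$
*and, with probability at least $9/10$, every point on the first $N$ lines has $\|\nabla f\|>1/2$.*

*Proof.* We use the regularized maximum [22]
$$\operatorname{rmax}(a_1,\dots,a_p)=\mathbb E\max_i(a_i+\zeta_i),$$
where the $\zeta_i$ are independent and have an even $C^\infty$ density supported in $[-\frac12,\frac12]$. This function is smooth, convex and nondecreasing, and lies between $\max a_i$ and $\max a_i+\frac12$. An argument that is at least $1$ below another can be deleted, and $\operatorname{rmax}(a)=a$.

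*Construction.* For $1\le k\le N$, obtain $U_k$ from $f_0-\frac m2\|x\|^2$ by keeping only the terms $j\le k$ of the sum in (5.1). Let $S_k=\operatorname{rmax}(\ell_0,\dots,\ell_k)$. Choose $K$, independently of $d$ and the $e_j$, so that
$$|U_k|+1\le K(1+\ell_0)/10$$
everywhere and for all $k$. Define
$$f^{(k)}=\tfrac m2\|x\|^2+\operatorname{rmax}\big(U_k,\ K(S_k-8)\big),\qquad f=f^{(N)}.$$

On $P_6$ we have $K(S_N-8)\le-3K/2\le U_N-1$, so $f=f_0$ there. If $\max_{0\le j\le k}\ell_j\ge9$, then $S_k-8\ge\max\{1,\ell_0-8\}\ge(1+\ell_0)/10$. In that case
$$f^{(k)}=\tfrac m2\|x\|^2+K(S_k-8). \tag{5.2}$$
Thus $f-\frac m2\|x\|^2$ is locally convex on $P_{10}$ by (a), and outside the closure of $P_9$ by (5.2). These open sets cover the space, so $\nabla^2f\succeq mI$ everywhere.

Consequently $\nabla f$ is a homeomorphism of $\mathbb R^{d+1}$, and $\Omega$ is connected. We have $0\in\Omega\cap P_5$, and $\Omega\cap P_6\subset P_5$ by (b). Since the closure of $P_5$ lies in $P_6$, connectedness gives $\Omega\subset P_5$.

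*Information at one point.* Suppose that $|\beta z_j|\le1$ for all $j\ge k$. We show that $f=f^{(k)}$ near $x$. For $j>k$ we have $\ell_j\le\ell_k-18$, so $S_N=S_k$ near $x$. If $\ell_k(x)\ge10$, the claim follows from (5.2). Otherwise $\alpha t-20j<-9$ for $j>k$, so $U_N=U_k$ near $x$, and the claim follows again.

There is also a radius $r_0$, independent of $d$ and the $e_j$, such that $\|x\|\ge r_0$ implies $\ell_0\ge10$ and $\ell_0\ge\ell_j+2$ for all $j\ge1$. Such a point is outside $\Omega$, and all the $f^{(k)}$ agree near it.

*Random directions.* Choose the orthonormal family uniformly. Consider the run in which iteration $k$ is answered using $f^{(k)}$. Its $k$th line depends only on $e_1,\dots,e_{k-1}$ and the method's random choices. The $z$-components of the points on that line span a space of dimension at most two. Let $\Pi_k$ be the orthogonal projection onto that space.

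For $j\ge k$, the vector $e_j$ is conditionally uniform on a sphere in a subspace of dimension $d-k+1$. Hence $\mathbb E\|\Pi_ke_j\|^2\le2/(d-N)$. Take $d\ge N+20N^2\beta^2r_0^2$. By Markov's inequality and a union bound, with probability at least $9/10$,
$$\|\Pi_ke_j\|\le1/(\beta r_0)\qquad\text{for all }1\le k\le j\le N.$$

On this event, each point on the $k$th line either has norm at least $r_0$ or satisfies $|\beta z_j|\le1$ for all $j\ge k$. All answers are therefore correct for $f$, and the run is the true run. By (c) and $\Omega\subset P_5$, all points on the $N$ lines have residual above $1/2$. Averaging over the $e_j$ gives a fixed family with the required property. □

Fix a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Then $0\le\chi'\le1$ and $a-1\le\chi(a)\le\max\{a,0\}$. Note also that
$$x\in P_5,\quad|\beta z_N|\le1\qquad\Longrightarrow\qquad\alpha t<20N+6\le26N. \tag{5.3}$$

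**Theorem 5.2.** *Let $\kappa\ge417$, let $N=\lfloor((\kappa-1)/416)^{2/3}\rfloor$, and let $n$ be sufficiently large. For every method there is a $C^\infty$, globally strongly monotone symmetric system satisfying Assumptions 1 and 2 with $M/m=\kappa$ on which, with probability at least $9/10$, the method fails to halve the residual in $N$ iterations.*

*Proof.* Take $m=2/(\kappa-1)$, $\alpha=N^{-1/2}$, $\beta=1$ and $\ell_0=m^2\|x\|^2$. With $\psi(a)=\int_0^a\chi$, let
$$f_0=-t+\tfrac m2\|x\|^2+\sum_{j=1}^N\psi(\ell_j). \tag{5.4}$$
The Gram matrix of $\nabla\ell_1,\dots,\nabla\ell_N$ is $I+\alpha^2\mathbf 1\mathbf 1^T$, whose norm is $2$. Hence
$$mI\preceq\nabla^2f_0\preceq(m+2)I=\kappa mI$$
everywhere, which gives (a). The components of $\nabla f_0$ along $t$ and $e_j$ are
$$G_0=-1+mt+\alpha\sum_j\chi(\ell_j),\qquad G_j=mz_j-\chi(\ell_j).$$

If $\|\nabla f_0(x)\|\le1$, strong monotonicity gives $m\|x\|\le2$. Thus $\ell_0\le4$ and $\chi(\ell_j)\le3$, so $\ell_j\le4$. This proves (b).

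Under the hypothesis of (c), (5.3) gives $mt\le26mN^{3/2}\le1/8$. If $\chi(\ell_j)>0$, then $z_j<\alpha t$. So in all cases $\chi(\ell_j)\le\alpha/8+|G_j|$. Therefore
$$G_0\le-\frac34+\Big(\sum_{j\ge1}G_j^2\Big)^{1/2},$$
and $\|\nabla f_0\|\ge3/(4\sqrt2)>1/2$. Apply Lemma 5.1 and take $\Omega_1=P_5$. □

**Theorem 5.3.** *There is an absolute constant $L_0$ with the following property. Let $N=\lfloor\sqrt{\Lambda/L_0}/208\rfloor\ge1$, and let $n$ be sufficiently large. For every method there is a $C^\infty$, globally strongly monotone symmetric system satisfying Assumptions 1 and 3 with $LR/m^2=\Lambda$ on which, with probability at least $9/10$, the method fails to halve the residual in $N$ iterations.*

*Proof.* Let $L_0=\sup|\chi'''|+3\sup|\chi''|$ and $m=\sqrt{L_0/\Lambda}$. Take $\alpha=1$, $\ell_0=m^2t^2+\beta\|z\|^2$ and
$$f_0=-t+mt^2+\tfrac\beta2\|z\|^2-\sum_{j=1}^Nz_j\chi(t-20j).$$
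The constant $\beta$ will be large, depending only on $m$ and $N$.

On $P_{10}$ we have $|t|\le\sqrt{10}/m$ and $\|z\|\le\sqrt{10/\beta}$. For large $\beta$, it follows that $\sqrt N\|z\|<1/4$ and $\partial_t^2f_0\ge3m/2$ there. The mixed block of the Hessian has norm at most $\sqrt N$, and the $z$-block is $\beta I$. Thus (a) holds once $m(\beta-m)\ge2N$. Moreover,
$$|\partial_tf_0+1-2mt|<1/4\qquad\text{on }P_{10}. \tag{5.5}$$

Let $x\in P_{10}$ and $\|\nabla f_0(x)\|\le1$. By (5.5), $m|t|\le9/8$. The $z$-component of the gradient gives
$$\beta\|z\|\le1+\sqrt{10N}/m,\qquad\beta z_j\ge\chi(t-20j)-1\ge t-20j-2.$$
For large $\beta$ we get $\beta\|z\|^2\le1$. Hence $\ell_0<3$ and $\ell_j\le2$, which proves (b).

Under the hypothesis of (c), (5.3) gives $2mt\le1/4$. Then (5.5) gives $\partial_tf_0<-1/2$, which proves (c).

Finally, for each $t$, at most one index $j$ has $\chi''(t-20j)$ or $\chi'''(t-20j)$ nonzero. Since $\|z\|\le1$ on $P_5$, the third derivative of $f_0$ has norm at most $L_0$ there. Apply Lemma 5.1 with $\Omega_1=P_5$, $L=L_0$ and $R=1$. □

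We next use the classical bound for linear systems. In sufficiently high dimension, reducing the residual by a factor $\varepsilon$ for a symmetric positive definite matrix of condition number $\kappa$ requires order $\sqrt\kappa\log(1/\varepsilon)$ matrix–vector products. This is proved in [7, Section 7.2] for deterministic methods, and in [8, Theorem 1.3] for randomized methods with success probability $5/6$.

**Corollary 5.4.** *Let $\kappa\ge417$ and $0<\varepsilon\le1/2$. Consider methods that use only values of $g$ along one line per iteration, and that succeed with probability at least $5/6$ on all systems, of any dimension, satisfying Assumptions 1 and 2. Their optimal worst-case number of iterations is*
$$\Theta\big(\kappa^{2/3}+\sqrt\kappa\log(1/\varepsilon)\big).$$

*Proof.* Theorem 3.5 gives the upper bound, and Theorem 5.2 gives the first term of the lower bound. An affine map is determined on a line by two values, so the bound for linear systems gives the second term. □

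The same loss is caused by the residual test itself, even on globally well-behaved systems.

**Corollary 5.5.** *Suppose that a method uses nothing about a point outside $\Omega$ except the fact that it is outside $\Omega$. Then the lower bound of Theorem 5.2 holds for this method on a system satisfying $mI\preceq\nabla g\preceq MI$ on all of $\mathbb R^n$.*

*Proof.* The function $f_0$ in (5.4) satisfies these global bounds. The proof of (b) for it did not use $x\in P_{10}$. Thus $f$ and $f_0$ have the same residual level set and agree near it. The method behaves identically on both. □

## 6. Discussion

For positive definite symmetric equations, assuming bounds only near the residual level set changes the worst-case complexity. With a bounded Jacobian, partial acceleration remains possible: after an unavoidable initial phase of order $\kappa^{2/3}$, the classical accelerated rate is attained. With only a Lipschitz Jacobian, regularized Newton steps already have the optimal exponent. The hard systems are smooth and $\Omega_1$ is bounded, so they also satisfy the qualitative Lipschitz and Hölder conditions on $\nabla\|g\|^2$ and $\nabla g$ in [3].

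Several questions remain open. Corollary 5.4 is sharp in iterations, but leaves a factor $\log\kappa$ in the first term of the evaluation count. Our iterates remain in $\Omega$ without decreasing the residual at every step, and we do not know whether that stronger requirement raises the exponent. The systems in Theorem 5.3 have a large Jacobian, so the joint dependence on $\kappa$ and $\Lambda$ is not determined. The upper bounds do not cover indefinite Jacobians, and we have not tested the algorithms numerically.
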